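# On-Policy Guarantees for Deterministic Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saleh, Ghaffari, Bretl and West proved a monotonic improvement guarantee for deterministic policies. It assumes stable dynamics and penalizes the largest change, over all states, in the action and in its Jacobian. Their algorithm replaces these suprema by on-policy expectations, a step that their theorem does not cover. We prove a guarantee with expectations. It holds for every locally Lipschitz update, with no trust region, no stability condition and no smoothness of the value function. Instead, we require that action changes can be reproduced by state displacements, and that the visitation distribution has a weakly differentiable density. For stable dynamics we lighten the penalty further: within a trust region, the sum of its two quadratic forms can be replaced by their matrix geometric mean. Lower bounds show that the number of derivatives in each of our penalties is optimal.

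---

A monotonic improvement bound can be judged by where it compares two policies, how smooth it needs their difference to be, and how stable it needs the dynamics to be. For stochastic policies, the early bounds compared policies at the worst state [2, 3]. Achiam et al. [4] showed that an average over visited states suffices. These bounds use divergences between action distributions, which carry no information about nearby deterministic policies.

Deterministic policies have instead been analyzed through Lipschitz continuity and the Wasserstein distance [5, 6]. The closest work is Truly Deterministic Policy Optimization (TDPO) by Saleh et al. [1], whose penalty is quadratic in the update but involves suprema over states. Metelli [7] later bounded the Wasserstein shift of the visitation distribution by an on-policy average. That bound needs a stable Lipschitz candidate, and Wasserstein duality still pairs it with a global Lipschitz constant of the advantage. Kallel et al. [8] use a penalty linear in the largest action change. Without stability, value functions and payoffs may be only Hölder continuous [9, 10].

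Our proofs borrow several ideas. Moving a derivative onto the state density, and combining a strong with a weak norm, come from perturbation theory for dynamical systems [11, 12]. Sobolev bounds on the divergence between pushforward measures are known for uniformly regular invertible maps [13]. To dispense with those conditions we use Lipschitz truncation [14, 15]. Our multiscale arguments follow nonlinear interpolation [16], and the exponent $1/2$ arises as it does in Young integration [17].

The contributions of this paper are: (1) a global on-policy improvement bound, based on a Hellinger inequality for arbitrary locally Lipschitz displacements; (2) a geometric-mean penalty within a trust region; (3) a supremum penalty that admits nondifferentiable updates; and (4) lower bounds showing that the following orders cannot be reduced.

| Result | Comparison | Updates | Stability required of | Derivatives penalized |
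|---|---|---|---|---|
| Saleh et al. [1] | supremum | any size | all policies | $1$ |
| Theorem 2.1 | expectation | any size | no policy | $1$ |
| Theorem 3.1 | expectation | trust region | current policy | $1/2$ |
| Theorem 3.2 | supremum | any size | current policy | any order above $\max\{1/2,1-\beta\}$ |

Here $\beta$ measures the regularity of the visitation distribution.

## 1 Background

**MDP preliminaries.** States lie in $\mathbb R^d$, actions in $\mathbb R^m$, and rewards in $[0,R_{\max}]$. The discount is $\gamma\in(0,1)$ and the initial distribution is $\mu$. Transitions are $s'=f(s,a,\xi)$ with i.i.d. disturbances $\xi$, which may be absent. All maps are measurable.

Fix a deterministic current policy $\pi_1$ and write a candidate as $\pi_2=\pi_1+\delta$. It has payoff $\eta_{\pi_2}$, transition operator $P_\delta$, and visitation distribution $\rho_\delta=(1-\gamma)\sum_{t\ge0}\gamma^t\mu P_\delta^t$. Put $\rho=\rho_0$ and

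$$A(s,u)=Q^{\pi_1}(s,\pi_1(s)+u)-V^{\pi_1}(s),\qquad A_\delta(s)=A(s,\delta(s)).$$

Then $A_{\max}:=\sup|A|\le R_{\max}/(1-\gamma)$.

**Probabilistic and mathematical notation.** We write $|\cdot|$ for Euclidean and Frobenius norms, and $\langle\sigma,g\rangle=\int g\,d\sigma$. The norm $\|\phi\|_{C^\alpha}$ is the supremum norm plus the $\alpha$-Hölder constant, so $\|\phi\|_{C^1}=\|\phi\|_\infty+\operatorname{Lip}\phi$. The on-policy norms are

$$\|\phi\|_\rho^2=\mathbb E_\rho|\phi|^2,\qquad \|\phi\|_{1,\rho}^2=\mathbb E_\rho\big[|\phi|^2+|D\phi|^2\big].$$

For finite measures, $\|\sigma-\sigma'\|_1$ is the total variation norm and $h^2(\sigma,\sigma')=\int(\sqrt{d\sigma}-\sqrt{d\sigma'})^2$. The Hellinger distance $h$ is a metric that Markov kernels do not increase. Its square is homogeneous of degree one, countably subadditive in the pair $(\sigma,\sigma')$, and at most $\|\sigma-\sigma'\|_1$.

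**Policy gradient preliminaries.** The performance difference lemma [2] gives

$$\eta_{\pi_2}=\eta_{\pi_1}+\frac{\mathbb E_\rho A_\delta}{1-\gamma}+\mathcal R(\delta),\qquad \mathcal R(\delta)=\frac{\langle\rho_\delta-\rho,A_\delta\rangle}{1-\gamma}.\tag{1}$$

In the Jacobian form that its authors implement [1, Section 2.1], the TDPO bound is

$$|\mathcal R(\delta)|\le C\|\delta\|_\infty\|\delta\|_{C^1}\le C_1\sup_s|D\delta(s)|^2+C_2\sup_s|\delta(s)|^2.\tag{2}$$

## 2 Monotonic Improvement with On-Policy Penalties

Let $F_\xi(s)=f(s,\pi_1(s),\xi)$ be the current closed loop.

**Assumption 1 (actions as displacements).** There are maps $w_\xi$ with $w_\xi(s,0)=0$ such that

$$f(s,\pi_1(s)+u,\xi)=F_\xi\big(s+w_\xi(s,u)\big),$$

$$|w_\xi(s,u)-w_\xi(s,u')|\le L_\pi|u-u'|,\qquad |w_\xi(s,u)-w_\xi(s',u)|\le L_\pi|u|\,|s-s'|.$$

Smooth invertible closed loops with bounded derivatives satisfy this assumption (Appendix A.7). It does not itself require $F_\xi$ to be continuous or invertible. Define

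$$\mathcal E(\delta)=\mathbb E_{s\sim\rho}\Big[\big(1+|\nabla\log\rho(s)|^2\big)|\delta(s)|^2+|D\delta(s)|^2\Big].$$

Our main bound follows. Its derivation is in Appendices A.1 and A.2.

**Theorem 2.1.** *Suppose Assumption 1 holds and $\rho$ has a density in $W^{1,1}_{\rm loc}$. Let $\Lambda=c_dL_\pi/(1-\gamma)$, for a suitable $c_d$ depending only on $d$. Then every locally Lipschitz $\delta$ with $\mathcal E(\delta)<\infty$ satisfies*

$$|\mathcal R(\delta)|\le\frac{2\Lambda\,\|A_\delta\|_\rho\sqrt{\mathcal E(\delta)}+\Lambda^2A_{\max}\,\mathcal E(\delta)}{1-\gamma}.\tag{3}$$

*If $|A(s,u)|\le L_Q|u|$, the right side is at most $(2\Lambda L_Q+\Lambda^2A_{\max})\,\mathcal E(\delta)/(1-\gamma)$.*

*If, in addition, $\log\rho$ is Lipschitz, or is $C^2$ with Laplacian bounded below, there are constants $C_1,C_2$ such that every locally Lipschitz $\delta$ satisfies*

$$\eta_{\pi_2}\ge\eta_{\pi_1}+\frac{\mathbb E_\rho A_\delta}{1-\gamma}-C_1\,\mathbb E_\rho|D\delta|^2-C_2\,\mathbb E_\rho|\delta|^2.\tag{4}$$

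Let $\mathcal L_{\pi_1}(\pi_2)$ be $\eta_{\pi_1}+\mathbb E_\rho A_\delta/(1-\gamma)$ minus any of these penalties, or minus one from Section 3. Updates with an infinite or undefined penalty are excluded.

**Corollary 2.2.** *If the corresponding hypotheses hold at each iterate, repeatedly maximizing $\mathcal L$ over a class containing the current policy never lowers the payoff.*

*Proof.* The penalty vanishes at $\delta=0$. A maximizer therefore satisfies $\eta_{\pi_2}\ge\mathcal L_{\pi_1}(\pi_2)\ge\mathcal L_{\pi_1}(\pi_1)=\eta_{\pi_1}$. ∎

### 2.1 On the Meaning of the Bound

The right side of (4) is the averaged surrogate on which the TDPO algorithm is built. Its constants do not depend on the size, slope or curvature of the update.

For example, take $s'=2(s+a)$, $\pi_1=0$ and a Gaussian initial state. Bound (3) holds for every $\gamma<1$ and every bounded measurable reward, although trajectories separate exponentially. Along $\delta=t\phi$ with $\mathcal E(\phi)<\infty$, the penalty is $o(t)$ as soon as $\|A_{t\phi}\|_\rho\to0$. In that case any first-order gain in the expected advantage is certified for small $t$.

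## 3 Lighter Penalties under Stable Dynamics

The next two assumptions are closed-loop versions of those in [1]. We impose them only on the current policy.

**Assumption 2.** Each $F_\xi$ is $L_\mu$-Lipschitz, where $L_\mu\ge1$ and $\gamma L_\mu<1$.

**Assumption 3.** $|A(s,u)-A(s,u')|\le L_Q|u-u'|$ and $|A(s,u)-A(s',u)|\le L_Q|u|\,|s-s'|$.

### 3.1 A Geometric-Mean Penalty

Taking the infimum over bounded Lipschitz $\psi$, define

$$K(r,\phi)^2=\inf_\psi\big\{\|\phi-\psi\|_\rho^2+r^2\|\psi\|_{1,\rho}^2\big\},\qquad \mathcal H(\phi)=\frac2\pi\int_0^\infty\frac{K(r,\phi)^2}{r^2}\,dr .$$

This is the squared interpolation norm halfway between $\|\cdot\|_\rho$ and $\|\cdot\|_{1,\rho}$.

**Theorem 3.1.** *Suppose Assumptions 1–3 hold and $\log\rho$ is $\kappa$-Lipschitz. There are $\epsilon,C>0$, depending only on $d,\gamma,L_\pi,L_\mu,L_Q,\kappa$, such that*

$$|\mathcal R(\delta)|\le C\,\mathcal H(\delta)\qquad\text{whenever }\|\delta\|_{C^1}\le\epsilon .$$

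*Let $\delta=\sum_i\theta_i\phi_i$ for finitely many linearly independent bounded Lipschitz features. Let $G_0,G_1$ be their Gram matrices in $\|\cdot\|_\rho$ and $\|\cdot\|_{1,\rho}$. Then*

$$\mathcal H(\delta)\le\theta^\top(G_0\#G_1)\,\theta,\qquad G_0\#G_1=G_0^{1/2}\big(G_0^{-1/2}G_1G_0^{-1/2}\big)^{1/2}G_0^{1/2}.$$

TDPO uses a weighted sum of $G_0$ and $G_1$. Their geometric mean [18] satisfies $G_0\#G_1\preceq\frac12(aG_0+G_1/a)$ for all $a>0$ at once. If $G_0^{-1}G_1$ has eigenvalues $1$ and $N^2$, every choice of $a$ exceeds the geometric mean in some direction by a factor of at least $\sqrt N/2$.

### 3.2 Rough Visitation Distributions and Rough Updates

Strong contraction can make $\rho$ too irregular for the preceding theorems. Say that $\rho$ has *regularity* $\beta\in[0,1]$ if, for some $\Theta$,

$$\|\rho(\cdot-z)-\rho\|_1\le\Theta|z|^\beta\qquad\text{for all }|z|\le1.\tag{5}$$

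Let $\omega_\delta(r)=\sup_{|s-s'|\le r}|\delta(s)-\delta(s')|$.

**Theorem 3.2.** *Suppose Assumptions 1–3 hold and $\rho$ has regularity $\beta>0$. Then every bounded measurable $\delta$ satisfies*

$$|\mathcal R(\delta)|\le C\left[\|\delta\|_\infty^2+\int_0^1\frac{\omega_\delta(r)^2}{r^2}\,dr+\|\delta\|_\infty\int_0^1\frac{\omega_\delta(r)}{r^{2-\beta}}\,dr\right],\tag{6}$$

*where $C$ depends only on $d,\gamma,L_\pi,L_\mu,L_Q,\beta,\Theta$. In particular, $|\mathcal R(\delta)|\le C_\alpha\|\delta\|_{C^\alpha}^2$ whenever $\max\{1/2,1-\beta\}<\alpha\le1$.*

Since $\omega_\delta(r)\le\min\{2\|\delta\|_\infty,r\operatorname{Lip}\delta\}$, the bracket is at most $(4+1/\beta)\|\delta\|_\infty\|\delta\|_{C^1}$. Thus (6) implies (2) up to a constant. It also stays finite for some nowhere differentiable updates.

## 4 Optimality of the Penalties

Fix the dynamics, $\mu$, $\gamma$ and $\pi_1$. Call a penalty $\mathcal P$ *valid* if, for each reward satisfying Assumption 3, some $C$ gives $\mathcal R(\delta)\ge-C\,\mathcal P(\delta)$ for all bounded Lipschitz $\delta$. For $0<\alpha\le1$, let

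$$\mathcal P_\alpha(\delta)=\|\delta\|_\rho^{2-2\alpha}\,\|\delta\|_{1,\rho}^{2\alpha}.$$

Theorem 3.1 with one feature shows that $\mathcal H\le\mathcal P_{1/2}$.

### 4.1 An Environment in Which Updates Concentrate Mass

Take $d=3$, $m=4$, dynamics $s'=s+(a_1,a_2,a_3)$, policy $\pi_1=0$ and reward $1+\sin a_4$. Assumptions 1–3 hold, $\rho=\mu$, and $A(s,u)=\sin u_4$.

**Proposition 4.1.** *For $\mu\propto e^{-|s|}$, no $\mathcal P_\alpha$ with $\alpha<1$ is valid. If $\mu$ is a point mass at the origin, even $\mathcal P_1$ is invalid, including on smooth updates.*

*Proof.* For small $r$, let

$$\delta(s)=\Big(-s\min\{1,(2-|s|/r)_+\},\ -(1-|s|/r^3)_+\Big).$$

The ball $|s|\le r$ moves to the origin in one step and stays there. We have $A_\delta\le0$, $A_\delta(0)=-\sin1$ and $|\mathbb E_\rho A_\delta|=O(r^9)$. Hence $-\mathcal R(\delta)$ is at least a positive multiple of $r^3$. But $\|\delta\|_\rho^2=O(r^5)$ and $\|\delta\|_{1,\rho}^2=O(r^3)$, so $\mathcal P_\alpha(\delta)=O(r^{5-2\alpha})=o(r^3)$.

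For the point mass, take a smooth $\delta$ equal to $(t,0,0,0)$ near the origin and to $(0,0,0,-1)$ near $(t,0,0)$. Then $\mathcal P_1(\delta)=t^2$, while $\mathcal R(\delta)=-\gamma\sin(1)/(1-\gamma)$. ∎

So Theorem 2.1 needs a full derivative and some regularity of $\rho$, and Theorem 3.1 needs a trust region.

### 4.2 Fully Actuated Environments

The next result applies to each system in a class. Its proof is in Appendix A.6.

**Theorem 4.2.** *Consider deterministic dynamics satisfying Assumptions 1 and 2, with $m\ge2$ and $F$ a bi-Lipschitz bijection. Suppose $w(s,u)=B(s)u+O(|u|^2)$ uniformly in $s$, where $B$ has a bounded Lipschitz right inverse. Let $\beta^*$ be the supremum of the regularities of $\rho$.*

1. *The infimum of those $\alpha$ for which $\|\delta\|_{C^\alpha}^2$ is valid equals $\max\{1/2,\,1-\beta^*\}$. The order $\alpha=1/2$ itself is never valid.*
2. *No $\mathcal P_\alpha$ with $\alpha<1/2$ is valid, even on an arbitrarily small $C^1$ ball of updates.*

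In this class, therefore, the full derivative in (2) is necessary exactly when $\beta^*=0$.

## 5 Discussion

We showed that the suprema in the TDPO guarantee can be replaced by expectations without assuming stability, and we determined how much sensitivity must be penalized in three regimes.

Assumption 1 and the regularity of $\rho$ are not required in [1]. Section 4 shows that some regularity is unavoidable, but we do not claim that Assumption 1 is necessary. The constants depend on the dimension and are not optimized. The results concern exact surrogates for deterministic policies. They do not account for sampling error or for the Taylor approximations in the TDPO implementation.

## A Proofs and Derivations

Below, $c$ depends only on $d$, and $C$ may also depend on the constants in the hypotheses. We put $r_j=2^{-j}$ and let $\varphi_r$ be a standard mollifier supported in the ball of radius $r$. We use three classical facts.

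**Extension.** By Kirszbraun's theorem, a Lipschitz map from a subset of $\mathbb R^d$ into a Euclidean space extends to $\mathbb R^d$ with the same constant.

**Maximal functions.** The Hardy–Littlewood maximal operator $M$ is bounded on $L^2(\mathbb R^d)$. For $\phi\in W^{1,1}_{\rm loc}$ and $x,y$ outside a null set [15],

$$|\phi(x)-\phi(y)|\le c_1|x-y|\big(M|D\phi|(x)+M|D\phi|(y)\big),\qquad c_1=c_1(d).\tag{7}$$

**Maps near the identity.** If $\operatorname{Lip}X\le1/(2d)$, then $T=I+X$ is a bi-Lipschitz bijection. Its Jacobian determinant satisfies $J\in[1/2,2]$ and $|\log J|\le2d\|DX\|_{\rm op}$. For bounded $Z$ and integrable $p$, a change of variables gives

$$\int(Z\circ T-Z)\,p=\int(Z\circ T)\,(p-J\,p\circ T).\tag{8}$$

### A.1 Bounding the Effect of a Displacement

**Lemma A.1.** *Let $\rho\in W^{1,1}_{\rm loc}$ be a probability density and let $X:\mathbb R^d\to\mathbb R^d$ be locally Lipschitz. Then*

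$$h^2\big((I+X)_\#\rho,\rho\big)\le c\,\mathbb E_\rho\big[|X|^2|\nabla\log\rho|^2+|DX|^2\big].$$

The map $I+X$ need not be injective, and the pushforward may be singular.

*Proof. Step 1: an unweighted inequality.* Let $q\in L^2$ take values in $[0,1]$, let $Y$ be a locally bounded vector field, and suppose both lie in $W^{1,1}_{\rm loc}$. Put $S=|Y||\nabla q|+|DY|$. We claim that

$$h^2\big((I+Y)_\#q^2,q^2\big)\le c\int S^2.\tag{9}$$

Assume $S\in L^2$. Each of $Y$, $|Y|$ and $q|Y|$ has derivative bounded by $S$. Outside a common null set $E$, they all satisfy (7) with $MS$ on the right. Let

$$\Omega=\{MS\le1/(4dc_1)\}\setminus E .$$

By Chebyshev's inequality, the complement of $\Omega$ has Lebesgue measure $|\Omega^c|\le c\int S^2$.

On $\Omega$, the field $Y$ is $1/(2d)$-Lipschitz. Extend it to $\tilde Y$ with the same constant and put $T=I+\tilde Y$. Almost everywhere on $\Omega$ we have $D\tilde Y=DY$, and hence $|\sqrt J-1|\le cS$.

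For almost every $x\in\Omega$, the point $y=Tx$ lies outside $E$. We have $|y-x|=|Y(x)|$ and

$$|Y(x)|\big(q(y)-q(x)\big)=\big[(q|Y|)(y)-(q|Y|)(x)\big]-q(y)\big[|Y(y)|-|Y(x)|\big].$$

Apply (7) to both brackets and cancel $|Y(x)|$. This gives

$$|q(Tx)-q(x)|\le2c_1\big(MS(x)+MS(Tx)\big),$$

which also holds trivially when $Y(x)=0$. Changing variables,

$$h^2(T_\#q^2,q^2)=\int\big(q-\sqrt J\,q\circ T\big)^2\le c\int_\Omega\big[(MS)^2+(MS\circ T)^2+S^2\big]+2|\Omega^c|\le c\int S^2 .$$

The maps $T$ and $I+Y$ agree on $\Omega$, so $h^2((I+Y)_\#q^2,T_\#q^2)\le2|\Omega^c|$. The triangle inequality proves (9).

*Step 2: splitting the density by height.* Choose a smooth $\zeta\ge0$ supported in $(1/2,2)$ with $\sum_{k\in\mathbb Z}\zeta(2^{-k}t)^2=1$ for all $t>0$. Choose a smooth $\tilde\zeta$ supported in $(1/4,4)$ and equal to one on $[1/2,2]$. Define

$$q_k=2^{-k-1}\sqrt\rho\;\zeta(2^{-k}\sqrt\rho),\qquad Y_k=\tilde\zeta(2^{-k}\sqrt\rho)\,X .$$

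These satisfy the hypotheses of Step 1. Moreover, $\rho=\sum_k4^{k+1}q_k^2$, and $Y_k=X$ wherever $q_k\ne0$.

Let $I_k$ be the indicator of $\{2^{k-2}<\sqrt\rho<2^{k+2}\}$. The chain rule gives

$$|Y_k||\nabla q_k|+|DY_k|\le c\,\big(|X||\nabla\log\rho|+|DX|\big)I_k .$$

By subadditivity of $h^2$ and (9),

$$h^2\big((I+X)_\#\rho,\rho\big)\le c\int\Big(\sum_k4^{k+1}I_k\Big)\big(|X||\nabla\log\rho|+|DX|\big)^2 .$$

At each point at most four of the $I_k$ are nonzero, and $4^{k+1}I_k\le64\rho$. ∎

### A.2 Proof of Theorem 2.1

The field $X_\xi(s)=w_\xi(s,\delta(s))$ is locally Lipschitz, with

$$|X_\xi|\le L_\pi|\delta|,\qquad |DX_\xi|\le\sqrt d\,L_\pi(|\delta|+|D\delta|).\tag{10}$$

Assumption 1 gives $\rho P_\delta=\mathbb E_\xi(F_\xi)_\#(I+X_\xi)_\#\rho$. Apply data processing to the map $(\xi,s)\mapsto F_\xi(s)$, and then Lemma A.1:

$$h^2(\rho P_\delta,\rho P_0)\le\mathbb E_\xi\,h^2\big((I+X_\xi)_\#\rho,\rho\big)\le cL_\pi^2\,\mathcal E(\delta).$$

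Since $\rho_\delta=(1-\gamma)\mu+\gamma\rho_\delta P_\delta$, and likewise for $\rho$,

$$h(\rho_\delta,\rho)\le\sqrt\gamma\,h(\rho_\delta P_\delta,\rho P_0)\le\sqrt\gamma\,\big[h(\rho_\delta,\rho)+h(\rho P_\delta,\rho P_0)\big].$$

As $1-\sqrt\gamma\ge(1-\gamma)/2$, we obtain $h(\rho_\delta,\rho)\le\Lambda\sqrt{\mathcal E(\delta)}$.

Now apply the identity $a-b=(\sqrt a-\sqrt b)^2+2\sqrt b(\sqrt a-\sqrt b)$ to the densities of $\rho_\delta$ and $\rho$ with respect to their sum. Cauchy–Schwarz yields

$$|\langle\rho_\delta-\rho,A_\delta\rangle|\le A_{\max}\,h^2(\rho_\delta,\rho)+2\|A_\delta\|_\rho\,h(\rho_\delta,\rho).$$

This proves (3). If $|A(s,u)|\le L_Q|u|$, then $\|A_\delta\|_\rho\le L_Q\sqrt{\mathcal E(\delta)}$, which gives the second claim.

For (4), it suffices to show $\mathcal E(\delta)\le C\|\delta\|_{1,\rho}^2$. This is immediate when $\log\rho$ is Lipschitz. Suppose instead that $\Delta\log\rho\ge-k_0$ with $k_0\ge0$. For compactly supported Lipschitz $\phi$, integration by parts gives

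$$\mathbb E_\rho\big[\phi^2|\nabla\log\rho|^2\big]=-\mathbb E_\rho\big[2\phi\nabla\phi\cdot\nabla\log\rho+\phi^2\Delta\log\rho\big].$$

Using $2ab\le a^2/2+2b^2$ and rearranging, the left side is at most $4\|\nabla\phi\|_\rho^2+2k_0\|\phi\|_\rho^2$. Apply this to $|\delta|$ times cutoffs that increase to one and whose gradients tend uniformly to zero. ∎

### A.3 Bounding the Visitation Shift under Stability

From here through A.6, Assumptions 1 and 2 are in force. Fix $\epsilon>0$ so small that

$$L_\pi\epsilon\le\frac1{2d}\qquad\text{and}\qquad L:=L_\mu(1+L_\pi\epsilon)<\frac1\gamma .$$

Let $\mathcal T=\{v:\|v\|_{C^1}\le\epsilon\}$. For $v\in\mathcal T$, the field $X=w_\xi(\cdot,v(\cdot))$ has $\operatorname{Lip}X\le L_\pi\|v\|_{C^1}$. So the closed loop of $\pi_1+v$ is $L$-Lipschitz.

**Lemma A.2.** *Let $g$ be bounded and put $U=\sum_{t\ge0}\gamma^tP_v^tg$. For any updates $v,v'$,*

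$$\langle\rho_v-\rho_{v'},g\rangle=\gamma\langle\rho_{v'},(P_v-P_{v'})U\rangle.\tag{11}$$

*If $v\in\mathcal T$, then $\|U\|_\infty\le C\|g\|_\infty$, $\operatorname{Lip}U\le C\operatorname{Lip}g$, and*

$$|\langle\rho_v-\rho_{v'},g\rangle|\le C\operatorname{Lip}(g)\,\|v-v'\|_\infty.\tag{12}$$

*Proof.* We have $\langle\rho_v,g\rangle=(1-\gamma)\langle\mu,U\rangle=\langle\rho_{v'},U-\gamma P_{v'}U\rangle$. Subtracting $\langle\rho_{v'},g\rangle=\langle\rho_{v'},U-\gamma P_vU\rangle$ gives (11). The bounds on $U$ are geometric series. Finally, $|(P_v-P_{v'})U|\le L_\mu L_\pi\operatorname{Lip}(U)\,|v-v'|$. ∎

### A.4 Proof of Theorem 3.1

*One-step estimates.* Suppose $\|X\|_\infty$ and $\operatorname{Lip}X$ are at most $L_\pi\epsilon$, and let $T=I+X$. The ratio $\ell=J\,(\rho\circ T)/\rho$ satisfies

$$|\log\ell|\le\kappa|X|+2d\|DX\|_{\rm op}\le(\kappa+2d)L_\pi\epsilon=:\log b .$$

Thus $T_\#\rho\le b\rho$ and $|1-\ell|\le C(|X|+|DX|)$. Shrink $\epsilon$ until $\gamma bL<1$.

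Let $U$ be bounded and Lipschitz, and put $Z_\xi=U\circ F_\xi$. Since $\gamma\rho P_0\le\rho$, the function $U$ is differentiable at $F_\xi(s)$ for almost every $(s,\xi)$, and

$$\gamma\,\mathbb E_\xi\|Z_\xi\|_\rho^2\le\|U\|_\rho^2,\qquad \gamma\,\mathbb E_\xi\|\nabla Z_\xi\|_\rho^2\le L_\mu^2\|\nabla U\|_\rho^2 .$$

Consequently, for $v,v'\in\mathcal T$,

$$\|\gamma P_vU\|_\rho^2\le\gamma b\|U\|_\rho^2,\qquad\|\gamma P_vU\|_{1,\rho}^2\le\gamma bL^2\|U\|_{1,\rho}^2,\tag{13}$$

$$|\langle\rho,(P_v-P_{v'})U\rangle|\le C\|\nabla U\|_\rho\|v-v'\|_\rho,\tag{14}$$

$$|\langle\rho,(P_v-P_0)U\rangle|\le C\|U\|_\rho\|v\|_{1,\rho}.\tag{15}$$

Here (13) follows from Jensen's inequality and $T_\#\rho\le b\rho$. For (14), integrate $\nabla Z_\xi$ along the segment between the two displacements and apply Cauchy–Schwarz; every intermediate field also satisfies $T_\#\rho\le b\rho$. For (15), identity (8) gives $\langle\rho,Z_\xi\circ T-Z_\xi\rangle=\mathbb E_\rho[(Z_\xi\circ T)(1-\ell)]$. Apply Cauchy–Schwarz and (10).

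*The sum over time.* Fix $\delta\in\mathcal T$ and let $U=\sum_t\gamma^tP_\delta^tA_\delta$. Approximating $A_\delta$ by $A_\psi$ and using Assumption 3 shows that $K(r,A_\delta)\le2L_QK(r,\delta)$.

By (13), $K(r,\gamma P_\delta g)^2\le\gamma b\,K(Lr,g)^2$ for bounded Lipschitz $g$. Hence $\mathcal H(\gamma P_\delta g)\le\gamma bL\,\mathcal H(g)$. The functional $\sqrt{\mathcal H}$ is a seminorm, and the series for $U$ converges uniformly. Summing a geometric series and applying Fatou's lemma gives

$$\mathcal H(U)\le C\,\mathcal H(\delta).\tag{16}$$

*The sum over scales.* Choose $\psi_j$ attaining $K(r_j,U)$ within a factor of two. Put $U_0=\psi_0$ and $U_j=\psi_j-\psi_{j-1}$ for $j\ge1$. Since $K(r,U)\le r\|U\|_{1,\rho}$, we have $U=\sum_jU_j$ in $L^2(\rho)$. Since $K(2r,U)\le2K(r,U)$,

$$\|U_j\|_\rho+r_j\|\nabla U_j\|_\rho\le CK(r_j,U).$$

Translations of length at most one have norm at most $e^{\kappa/2}$ on $L^2(\rho)$. For $r\le1$ this implies

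$$\|\phi*\varphi_r\|_\rho+r\|D(\phi*\varphi_r)\|_\rho\le C\|\phi\|_\rho,$$

$$\|\psi-\psi*\varphi_r\|_\rho+r\|\psi*\varphi_r\|_{1,\rho}\le Cr\|\psi\|_{1,\rho}.$$

Take $\phi=\delta-\psi$ and minimize over $\psi$. The update $v_j=\delta*\varphi_{r_j}$, which lies in $\mathcal T$, then satisfies

$$\|\delta-v_j\|_\rho+r_j\|v_j\|_{1,\rho}\le CK(r_j,\delta).$$

On $U_j$, split $P_\delta-P_0=(P_\delta-P_{v_j})+(P_{v_j}-P_0)$ and use (14) and (15). Continuity in $L^2(\rho)$, which follows from (15), permits summation:

$$|\langle\rho,(P_\delta-P_0)U\rangle|\le C\sum_{j\ge0}\frac{K(r_j,U)K(r_j,\delta)}{r_j}\le C\sqrt{\mathcal H(U)\mathcal H(\delta)} .$$

The last step uses Cauchy–Schwarz and $K(r_j,\cdot)^2/r_j\le2\int_{r_j}^{2r_j}K(r,\cdot)^2r^{-2}dr$. Equations (11) and (16) now prove the first claim.

*The matrix form.* Choose a basis in which $G_0=I$ and $G_1=\operatorname{diag}(\sigma_i^2)$. Restricting $\psi$ to the span of the features gives

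$$K(r,\delta)^2\le\sum_i\theta_i^2\,\frac{r^2\sigma_i^2}{1+r^2\sigma_i^2}.$$

Integration yields $\mathcal H(\delta)\le\sum_i\sigma_i\theta_i^2$, which is the quadratic form of $G_0\#G_1$. ∎

### A.5 Proof of Theorem 3.2

*Lipschitz approximation.* For every bounded $\phi$ and $r>0$ there is $\phi^{(r)}$ with

$$\|\phi^{(r)}\|_\infty\le\|\phi\|_\infty,\qquad\operatorname{Lip}\phi^{(r)}\le2\omega_\phi(r)/r,\qquad\|\phi-\phi^{(r)}\|_\infty\le3\omega_\phi(r).\tag{17}$$

Indeed, subdividing segments shows that $\phi$ is $2\omega_\phi(r)/r$-Lipschitz on a maximal $r$-separated set. Extend it from that set and project its values onto the ball of radius $\|\phi\|_\infty$.

*One scale.* Let $r\le1$, $\|g\|_\infty\le a$ and $\operatorname{Lip}g\le a/r$. We claim that

$$|\langle\rho_\delta-\rho,g\rangle|\le Caz,\qquad z:=\frac{\omega_\delta(r)+r^\beta\|\delta\|_\infty}{r}.\tag{18}$$

Put $v=\delta^{(r)}$, so that $\|v\|_{C^1}\le2z$. If $v\notin\mathcal T$, then $z>\epsilon/2$ and the trivial bound $2a$ proves (18).

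Otherwise, (12) gives $|\langle\rho_\delta-\rho_v,g\rangle|\le Ca\,\omega_\delta(r)/r$. By (11) with $v'=0$, it remains to bound $\langle\rho,Z\circ T-Z\rangle$ uniformly in $\xi$, where

$$Z=U\circ F_\xi,\qquad T=I+X,\qquad X=w_\xi(\cdot,v(\cdot)).$$

Lemma A.2 gives $\|Z\|_\infty+r\operatorname{Lip}Z\le Ca$.

Let $p=\rho*\varphi_r$. By (5) and $\int\nabla\varphi_r=0$, we have $\|\rho-p\|_1\le\Theta r^\beta$ and $\|\nabla p\|_1\le c\,\Theta r^{\beta-1}$. Replacing $\rho$ by $p$ therefore costs at most $\Theta r^\beta\operatorname{Lip}(Z)\|X\|_\infty\le Caz$. For $p$, use (8) together with

$$\|p-J\,p\circ T\|_1\le2\|X\|_\infty\|\nabla p\|_1+c\operatorname{Lip}X\le Cz .$$

The first term comes from integrating $\nabla p$ along the maps $I+tX$, whose Jacobians are at least $1/2$. This proves (18).

*All scales.* Assume the right side of (6) is finite. Then $\omega_\delta(r)\to0$ as $r\to0$. For $g=A_\delta$, Assumption 3 gives

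$$\|g\|_\infty\le L_Q\|\delta\|_\infty,\qquad\omega_g(r)\le L_Q\big(\omega_\delta(r)+r\|\delta\|_\infty\big).$$

Expand $g=g^{(1)}+\sum_{j\ge1}(g^{(r_j)}-g^{(r_{j-1})})$, with uniform convergence. By (18) at $r=1$, the first term contributes at most $C\|\delta\|_\infty^2$.

Since $\omega_g(2r)\le2\omega_g(r)$, the bounds (17) let us apply (18) to the $j$th term with $r=r_j$ and $a=9\omega_g(r_j)$. Its contribution is at most

$$C\Big[r_j^{-1}\omega_\delta(r_j)^2+\|\delta\|_\infty\,r_j^{\beta-1}\omega_\delta(r_j)+\|\delta\|_\infty^2\,r_j^\beta\Big].$$

Compare the first two terms with integrals over $[r_j,2r_j]$, and sum the third as a geometric series. This gives (6). Substituting $\omega_\delta(r)\le\|\delta\|_{C^\alpha}r^\alpha$ gives the Hölder bound. ∎

### A.6 Proof of Theorem 4.2

*Sufficiency.* Order one is valid by (12) with $v=0$, $v'=\delta$ and $g=A_\delta$. Theorem 3.2 covers the other orders above $\max\{1/2,1-\beta^*\}$.

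*The second variation.* Assumption 1 makes $B$ bounded and Lipschitz. Fix action coordinates $i\ne j$. Consider the rewards $1\pm\sin u_j$, where $u=a-\pi_1(s)$. Their value functions under $\pi_1$ are constant, so $A(s,u)=\pm\sin u_j$ and Assumption 3 holds.

Let $Z$ be smooth and bounded with bounded derivatives, and let $\chi$ be bounded and Lipschitz. Set

$$U=Z\circ F^{-1},\qquad g=U-\gamma Z,\qquad\phi=g\,e_j+\chi\,e_i .$$

Then $U=\sum_t\gamma^tP_0^tg$, and (11) gives

$$\langle\rho_{t\phi}-\rho,g\rangle=\gamma\,\mathbb E_{\rho_{t\phi}}\big[Z(s+w(s,t\phi(s)))-Z(s)\big]=\gamma t\,\mathbb E_\rho[\nabla Z\cdot B\phi]+O(t^2).$$

The last equality uses a Taylor expansion and (12). Since $A_{t\phi}=\pm tg+O(t^3)$ uniformly,

$$\lim_{t\to0}\frac{\mathcal R(t\phi)}{t^2}=\pm\frac\gamma{1-\gamma}\,\mathbb E_\rho[\nabla Z\cdot B\phi].\tag{19}$$

Suppose $\|\delta\|_{C^\alpha}^2$ is valid. Using both rewards in (19) gives

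$$|\mathbb E_\rho[\nabla Z\cdot B\phi]|\le C\big(\|Z\|_{C^\alpha}+\|\chi\|_{C^\alpha}\big)^2 .$$

Comparing $\chi$ with $-\chi$ gives the same bound for $\mathbb E_\rho[\chi\,\nabla Z\cdot Be_i]$.

Let $B^+$ be the right inverse of $B$. Replace $\chi$ by $\chi\,(B^+e_k)_i$ and sum over $i$. After rescaling $Z$ and $\chi$, we obtain, for every state coordinate $k$,

$$|\mathbb E_\rho[\chi\,\partial_kZ]|\le C\|Z\|_{C^\alpha}\|\chi\|_{C^\alpha}.\tag{20}$$

*The order exceeds $1/2$.* With independent uniform phases $\vartheta_l$, take

$$Z=\sum_{l=1}^n2^{-l/2}\sin(2^ls_1+\vartheta_l),\qquad\chi=\sum_{l=1}^n2^{-l/2}\cos(2^ls_1+\vartheta_l).$$

Their $C^{1/2}$ norms are bounded uniformly in $n$ and the phases, because $\sum_l2^{-l/2}\min\{2,2^lr\}\le c\sqrt r$. The phase average of $\chi\,\partial_1Z$ equals $n/2$ at every state. For large $n$ this contradicts (20) when $\alpha\le1/2$.

*The order is at least $1-\beta^*$.* Suppose $\alpha<1$, and let $p_r=\rho*\mathcal N(0,r^2I)$ for $r\le1$. In (20), take $\chi=1$ and let $Z$ be the Gaussian smoothing, at scale $r$, of any function bounded by one. Then $\|Z\|_{C^\alpha}\le cr^{-\alpha}$, so duality gives $\|\nabla p_r\|_1\le Cr^{-\alpha}$.

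By the heat equation and the semigroup property,

$$\|\partial_rp_r\|_1=r\|\Delta p_r\|_1\le c\|\nabla p_{r/\sqrt2}\|_1\le Cr^{-\alpha}.$$

Integrating from zero gives $\|p_r-\rho\|_1\le Cr^{1-\alpha}$. With $r=|z|$,

$$\|\rho(\cdot-z)-\rho\|_1\le2\|p_r-\rho\|_1+r\|\nabla p_r\|_1\le C|z|^{1-\alpha}.$$

Hence $\beta^*\ge1-\alpha$, which completes part 1.

*Part 2.* Take $Z=\sin(Ns_1+\vartheta)$ and $\chi=\cos(Ns_1+\vartheta)$. The directions $\phi$ used to derive (20) then have $\|\phi\|_\infty=O(1)$ and $\operatorname{Lip}\phi=O(N)$, so $\mathcal P_\alpha(\phi)=O(N^{2\alpha})$. For small $t$, the update $t\phi$ lies in any given $C^1$ ball. Validity on that ball would therefore give $|\mathbb E_\rho[\chi\,\partial_1Z]|\le CN^{2\alpha}$ through (19). The phase average of $\mathbb E_\rho[\chi\,\partial_1Z]$ is $N/2$, so $\alpha\ge1/2$. ∎

### A.7 Discussion of the Assumptions

**Actions as displacements.** Write $\Phi(s,u)=f(s,\pi_1(s)+u,\xi)$. Suppose $F_\xi$ is a diffeomorphism, and $\Phi$ and $F_\xi^{-1}$ have first and second derivatives bounded uniformly in $\xi$. Then

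$$w_\xi(s,u)=F_\xi^{-1}(\Phi(s,u))-s$$

has bounded first and second derivatives, and both $w_\xi$ and $D_sw_\xi$ vanish at $u=0$. So Assumption 1 holds. It continues to hold if the transition is followed by an arbitrary measurable map, such as an impact rule.

**Regularity without process noise.** Suppose the $F_\xi$ are $C^2$ diffeomorphisms with $\|DF_\xi^{-1}\|_{\rm op}\le1/\lambda$ for some $\lambda<1$, and with $|\nabla\log|\det DF_\xi||\le k_1$. Let $\mu$ have a continuously differentiable density, and put $\mathcal I_p(\sigma)=\|\nabla\log\sigma\|_{L^p(\sigma)}$. The change of variables formula gives

$$\mathcal I_p\big((F_\xi)_\#\sigma\big)\le\big(\mathcal I_p(\sigma)+k_1\big)/\lambda .$$

Since $\mathcal I_p^p$ is convex, $\mathcal I_p(\mu P_0^t)\le C\lambda^{-t}$ whenever $\mathcal I_p(\mu)<\infty$. This has two consequences.

- If $\mathcal I_2(\mu)<\infty$ and $\gamma<\lambda^2$, then $\rho\in W^{1,1}$ has finite Fisher information. The penalty in (3) is then finite for every bounded Lipschitz update.
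- If $\mathcal I_1(\mu)<\infty$, then (5) holds for every $\beta\le1$ with $\gamma<\lambda^\beta$, by summing $\gamma^t\min\{2,C\lambda^{-t}|z|\}$. Some $\beta>0$ always qualifies, however strong the contraction.

**The unweighted surrogate.** Suppose $\rho$ is a mixture of Gaussians whose covariances are at least $\sigma^2I$. Then $\rho(s)e^{|s|^2/(2\sigma^2)}$ is a mixture of log-convex functions and is itself log-convex. Hence $\Delta\log\rho\ge-d/\sigma^2$, as (4) requires. With a nondegenerate Gaussian initial state, this covers noiseless undamped linear oscillators, the expanding example of Section 2.1, and any dynamics with nondegenerate additive Gaussian noise.
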